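# Viscosity Consistency Does Not Imply Robustness to Brownian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an actor-critic pair that solves a deterministic Hamilton–Jacobi–Bellman equation to arbitrary accuracy must perform well when small Brownian noise is added at evaluation. The setting is discounted control-affine exit-time control with a $C^2$ value function and a constant input matrix $B$. The residual, boundary error and greedy gap tend to zero uniformly, and only then does the noise level tend to zero. For strongly convex control costs and a constant noise matrix $\Sigma\neq0$, we prove that robustness follows for all such problems if and only if $\operatorname{ran}B\subset\operatorname{ran}\Sigma$. The counterexamples are exactly greedy Lipschitz feedbacks that are asymptotically optimal without noise. At every positive noise level they freeze, in the limit, a coordinate on which the noise does not act. This already happens for a planar linear-quadratic regulator. If the running cost does not depend on the control and the drift is nowhere in $\operatorname{ran}B$, even invertible noise does not help: the perturbed cost can converge to that of any prescribed Lipschitz feedback.

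## 1. Introduction

Viscosity solutions of Hamilton–Jacobi–Bellman (HJB) equations are stable under perturbations of the operator [4]. For well-posed control problems, a small amount of noise therefore changes the optimal cost only slightly. A learned controller raises a different question. It is synthesized from an approximate solution of the nominal equation, and it is held fixed when the dynamics change.

Golpashin, Puthumanaillam, Ornik and Conway [6] train a critic on sampled viscosity inequalities, and an actor on the greedy gap at the sampled jets. They prove a conditional consistency theorem. Their main empirical finding is that the resulting policies lose much less performance than their baselines under Brownian-perturbed evaluation. They interpret this through the stability theory of viscosity solutions, without claiming a theorem.

Here we determine how far their consistency result can be improved toward a robustness guarantee. We grant the learner more than their losses enforce. The critic is $C^2$, the actor is Lipschitz, and the residual, greedy gap and boundary error tend to zero at every point, uniformly. The nominal problem is deterministic and control-affine, with input matrix $B$ and a $C^2$ value function, so kinks play no role. The approximation error is sent to zero before the noise level. The results are as follows.

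1. Suppose that a linear coordinate receives no noise, that the control can move it in both directions, and that the control can hold it fixed while moving a noisy coordinate. Then there are asymptotically optimal pairs for which every positive noise level freezes the first coordinate in the limit, from every initial state (Theorem 3.5).
2. For strongly convex control costs and a noise matrix $\Sigma\ne0$, consistency implies robustness for all problems with input matrix $B$ exactly when $\operatorname{ran}B\subset\operatorname{ran}\Sigma$ (Theorem 3.7).
3. Suppose that the running cost does not depend on the control and that the drift is nowhere in $\operatorname{ran}B$. Then, under invertible noise, consistent pairs can reproduce the cost of any prescribed Lipschitz feedback (Theorem 3.8).

The first construction is the main one. Strong convexity forces the actors to converge in $L^2$ to the optimal feedback, so a counterexample has to live on sets of vanishing volume. We place it on thin walls parallel to the noise. Along a wall, the tangential derivative of the critic is built as a martingale over many scales, and the normal derivative is adjusted at each scale to keep the residual small. At the end, the greedy velocity points backward on most of the wall. A nominal trajectory slides along the wall and finds an opening. A noisy trajectory averages over the wall and is turned back.

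Earlier small-noise results concern the exact optimal feedback. Fleming [5] and Mohamed et al. [12] show that it is nearly optimal for the stochastic problem under regularity assumptions, and Lin et al. [11] study its loss under model error. Clarke et al. [3] obtain robust sample-and-hold feedbacks from nonsmooth Lyapunov functions. Kunisch and Vásquez-Varas [10] prove nominal near-optimality of feedbacks built from regularized value functions. On the negative side, Grimm et al. [7] give nonrobust predictive controllers, by a mechanism that relies on discontinuity. We know of no earlier counterexample with a smooth value function and uniformly vanishing classical residual, nor of a proof that the range condition is necessary. Its sufficiency rests on Girsanov's theorem, and the continuity property involved is classical for nondegenerate noise [2].

Our tools come from convex integration. Adding oscillations at successively finer scales goes back to Nash [14]. Changing a normal derivative inside a thin layer is an elementary case of Gromov's flexibility lemma [8], proved in general by Bär and Hanke [1]. The third result uses a simple laminate of the kind found in [13].

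Section 2 fixes the setting and proves the positive result. Section 3 contains the constructions and main theorems, Section 4 treats examples, and Section 5 discusses scope. Three proofs are deferred to the appendix.

## 2. Problem Formulation and Background

We first describe the nominal problem and the way a feedback is evaluated.

### 2.1. The nominal equation and perturbed evaluation

Let $\Omega\subset\mathbb R^n$ be bounded and open, let $U\subset\mathbb R^m$ be compact and convex, and let $\beta>0$. The dynamics and running cost are
$$
f(x,c)=f_0(x)+Bc,\qquad \ell(x,c)=q(x)+L(c). \tag{2.1}
$$
Here $f_0$ is Lipschitz on $\mathbb R^n$, $q\in C(\overline\Omega)$, and $L$ is continuous and convex on $U$. We call $L$ *strongly convex* if $L-\frac\alpha2|\cdot|^2$ is convex for some $\alpha>0$. The exit cost is $g\in C(\partial\Omega)$. Put
$$
\begin{aligned}
H(x,p;c)&=\ell(x,c)+p\cdot f(x,c),\\
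F(x,z,p)&=\beta z-\min_{c\in U}H(x,p;c),\\
\operatorname{gap}(x,p;c)&=H(x,p;c)-\min_{c'\in U}H(x,p;c'),
\end{aligned}
$$
and write $F[V](x)=F(x,V(x),\nabla V(x))$. Both $F$ and the gap are Lipschitz in $p$, uniformly in the other variables. By $C^2(\overline\Omega)$ we mean restrictions of functions in $C^2(\mathbb R^n)$. The following is assumed throughout.

**Assumption 2.1.** There is $V^*\in C^2(\overline\Omega)$ with $F[V^*]=0$ on $\overline\Omega$ and $V^*=g$ on $\partial\Omega$.

A *feedback* is a Lipschitz map $\pi:\overline\Omega\to U$. Given $\Sigma\in\mathbb R^{n\times n}$, let
$$
dX_t=f(X_t,\pi(X_t))\,dt+\Sigma\,dW_t,\qquad X_0=x\in\Omega, \tag{2.2}
$$
up to the exit time $\tau$ from $\Omega$. The cost of $\pi$ is
$$
J_\Sigma(x;\pi)=\mathbb E\Big[\int_0^\tau e^{-\beta t}\ell(X_t,\pi(X_t))\,dt+e^{-\beta\tau}g(X_\tau)\Big],
$$
where terminal terms are zero when $\tau=\infty$. For $V\in C^2(\overline\Omega)$, Itô's formula gives
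$$
\begin{aligned}
J_\Sigma(x;\pi)-V(x)={}&\mathbb E\int_0^\tau e^{-\beta t}\Big(\operatorname{gap}(\cdot,\nabla V;\pi)-F[V]+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2V)\Big)(X_t)\,dt\\
&+\mathbb E\big[e^{-\beta\tau}(g-V)(X_\tau)\big].
\end{aligned} \tag{2.3}
$$
In particular, uniformly in $x$ and $\pi$,
$$
J_\Sigma(x;\pi)-V^*(x)=\mathbb E\int_0^\tau e^{-\beta t}\operatorname{gap}(\cdot,\nabla V^*;\pi)(X_t)\,dt+O(|\Sigma|^2). \tag{2.4}
$$

Every $V\in C^2(\overline\Omega)$ admits feedbacks with arbitrarily small gap, because the minimizer of $H(x,\nabla V(x);c)+\epsilon|c|^2$ over $U$ is Lipschitz in $x$. By (2.4), $V^*$ is therefore the nominal optimal cost. If $L$ is strongly convex we may take $\epsilon=0$, which gives the *exactly greedy* feedback. For $V^*$ we denote it by $\pi^*$, and we put $b^*=f(\cdot,\pi^*)$. In this case
$$
\operatorname{gap}(x,p;c)\ge\tfrac\alpha2\big|c-\arg\min_U H(x,p;\cdot)\big|^2. \tag{2.5}
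$$

Boundedness of $f$ gives a *confinement property*. For each $\Sigma$ and each ball in $\Omega$ centered at $x$, there is $t_0>0$ such that, for all small $\sigma$ and all feedbacks, the process with noise $\sigma\Sigma$ stays in the ball up to time $t_0$ with probability at least $1/2$.

### 2.2. Certified actor-critic pairs

**Definition 2.2.** A critic $V\in C^2(\overline\Omega)$ and a feedback $\pi$ form an *$\eta$-certified pair* if
$$
|F[V]|\le\eta\ \text{ and }\ \operatorname{gap}(\cdot,\nabla V;\pi)\le\eta\ \text{ on }\overline\Omega,\qquad |V-g|\le\eta\ \text{ on }\partial\Omega .
$$
A sequence of $\eta_k$-certified pairs $(V_k,\pi_k)$ with $\eta_k\to0$ is *consistent*.

**Proposition 2.3.** *An $\eta$-certified pair satisfies, throughout $\Omega$,*
$$
|V-V^*|\le(1+1/\beta)\eta,\qquad 0\le J_0(\cdot;\pi)-V^*\le(2+3/\beta)\eta .
$$

*Proof.* At an interior extremum of $V-V^*$ the gradients agree, so $\beta|V-V^*|=|F[V]|\le\eta$ there. Together with the boundary bound, this proves the first estimate. By (2.3), $J_0(\cdot;\pi)\le V+2\eta/\beta+\eta$. By (2.4), $J_0(\cdot;\pi)\ge V^*$. ∎

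**Remark 2.4.** A test function touching $V_k$ at an interior point has gradient $\nabla V_k$ there. Hence every viscosity inequality holds up to $\eta_k$. With exact envelope contacts, the viscosity loss of [6] is at most $8\eta_k^2$ and the excess jet-alignment loss is at most $2\eta_k$, for any sampling laws. The critics converge uniformly and so are equicontinuous. A consistent sequence with exact contacts thus meets the asymptotic hypotheses of the consistency theorem in [6]. Certification involves only the $C^1$ norm of the critic, so it survives replacement of the critics by sufficiently accurate $\tanh$ networks [9].

For a single pair, (2.3) bounds the effect of noise in terms of $\nabla^2V$, which the nominal losses do not control. The question is whether some bound survives as the losses vanish.

**Definition 2.5.** A consistent sequence is *robust along $\Sigma$* if
$$
\lim_{\sigma\downarrow0}\ \limsup_{k\to\infty}\int_\Omega\big|J_{\sigma\Sigma}(x;\pi_k)-V^*(x)\big|\,dx=0 .
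$$

### 2.3. Noise that covers the actuated directions

**Lemma 2.6.** *Let $\operatorname{ran}B\subset\operatorname{ran}\Sigma$, and let feedbacks $\pi_k$ converge in Lebesgue measure to a feedback $\pi$. Then $J_\Sigma(\cdot;\pi_k)\to J_\Sigma(\cdot;\pi)$ in $L^1(\Omega)$. If $\Sigma$ is invertible, the convergence holds at every $x\in\Omega$.*

*Proof.* Write $B=\Sigma G$, and let $X^x$ solve $dX=f_0(X)\,dt+\Sigma\,dW$ from $x$. By Girsanov's theorem, the law of (2.2) up to $T\wedge\tau$ is obtained from that of $X^x$ through the density
$$
\mathcal Z^\pi=\exp\Big(\int_0^{T\wedge\tau}G\pi(X^x_t)\cdot dW_t-\frac12\int_0^{T\wedge\tau}|G\pi(X^x_t)|^2dt\Big).
$$
For each path of $W$, the map $x\mapsto X_t^x$ is bi-Lipschitz, with deterministic constants for $t\le T$. Hence $\int_\Omega\mathbb P(X^x_t\in A)\,dx\le C_T|A|$ for Borel sets $A$. It follows that
$$
\int_0^{T\wedge\tau}|\pi_k-\pi|^2(X_t^x)\,dt\to0\quad\text{in }L^1(dx\otimes\mathbb P).
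$$
Thus $\mathcal Z^{\pi_k}\to\mathcal Z^\pi$ in measure, and also in $L^1$, since these densities are bounded in $L^2$. The costs accrued by time $T$ are uniformly bounded and converge in measure. The remaining cost is $O(e^{-\beta T})$, which proves the first claim.

If $\Sigma$ is invertible, $X_t^x$ has a density for every $x$ and $t>0$. The same argument then works without integrating in $x$. ∎

**Proposition 2.7.** *Let $L$ be strongly convex. Every consistent sequence satisfies $\pi_k\to\pi^*$ in $L^2(\Omega)$. If also $\operatorname{ran}B\subset\operatorname{ran}\Sigma$, then*
$$
\limsup_{k\to\infty}\int_\Omega|J_\Sigma(x;\pi_k)-V^*(x)|\,dx\le C|\Sigma|^2,
$$
*where $C$ depends only on the nominal problem. In particular, the sequence is robust along $\Sigma$.*

*Proof.* Let $e_k=V_k-V^*$, which tends to zero uniformly. Since $H(\cdot,\nabla V^*;\pi^*)=\beta V^*$,
$$
\operatorname{gap}(\cdot,\nabla V_k;\pi^*)=F[V_k]-\beta e_k+b^*\cdot\nabla e_k .
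$$
Applying (2.5) at $p=\nabla V_k$ to both $\pi_k$ and $\pi^*$ gives
$$
\tfrac\alpha4|\pi_k-\pi^*|^2\le2\eta_k-\beta e_k+b^*\cdot\nabla e_k .
$$
Multiply by $0\le\varphi\in C_c^\infty(\Omega)$ and integrate. The field $b^*$ is Lipschitz, so the last term contributes $-\int e_k\operatorname{div}(\varphi b^*)\to0$. As $U$ is bounded, $\pi_k\to\pi^*$ in $L^2(\Omega)$. Now apply Lemma 2.6, and (2.4) with $\pi=\pi^*$. ∎

## 3. Methodology

We now construct consistent sequences that are not robust. In the first construction, $\nu\cdot x$ is a coordinate that receives no noise and $\mu\cdot x$ is one that does.

**Assumption 3.1.** The vectors $\nu,\mu\in\mathbb R^n$ satisfy, for every $x\in\overline\Omega$:

(i) $\nu\cdot f(x,\cdot)$ takes both positive and negative values on $U$;

(ii) some $c\in U$ has $\nu\cdot f(x,c)=0$ and $\mu\cdot f(x,c)\ne0$.

This assumption is in force in Sections 3.1 and 3.2. We perturb the gradient of $V^*$ in the plane spanned by $\nu$ and $\mu$. The resulting residual is
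$$
\begin{aligned}
h(x,a,s)&=F\big(x,V^*(x),\nabla V^*(x)+a\nu+s\mu\big)\\
&=\max_{c\in U}\big\{-\operatorname{gap}(x,\nabla V^*(x);c)-(a\nu+s\mu)\cdot f(x,c)\big\}.
\end{aligned} \tag{3.1}
$$
The function $h$ is continuous, convex in $(a,s)$, and zero at $(a,s)=(0,0)$. It is $K$-Lipschitz in each of $a$ and $s$, where $K$ bounds $|\nu\cdot f|$ and $|\mu\cdot f|$ on $\overline\Omega\times U$.

Fix $\eta\in(0,1]$, put $r=\eta/K$, and define
$$
v(x,a,s)=\frac{h(x,a,s)-h(x,a+r,s)}{r}\in[-K,K].
$$
This continuous function bounds the normal velocity of nearly greedy controls from below. Indeed, using $c$ as a competitor in the maximum that defines $h(x,a+r,s)$ gives
$$
\nu\cdot f(x,c)\ge v(x,a,s)-r^{-1}\operatorname{gap}\big(x,\nabla V^*(x)+a\nu+s\mu;c\big). \tag{3.2}
$$

### 3.1. Prescribing the gradient along a line

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle\cdot\rangle_Z$ and $\langle\cdot\rangle_\theta$ for normalized averages over $Z\in\mathbb T$ and $\theta\in\mathbb T^j$. For a function $w(x,Y,Z)$, put $Dw=(w_Y,w_Z)$.

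**Definition 3.2.** A function $w\in C^\infty(\mathbb R^n\times\mathbb R\times\mathbb T)$ is *admissible* if it vanishes for $|Y|\ge1$ and $|h(x,Dw)|<5\eta$ on $\overline\Omega\times\mathbb R\times\mathbb T$.

A continuous map $(A,S):\overline\Omega\times\mathbb T^j\to\mathbb R^2$ is *attainable* if, for every $\epsilon>0$ and $\psi\in C(\overline\Omega\times\mathbb T^j)$, there are an admissible $w$ and $\lambda\in\mathbb N^j$ such that, for all $x\in\overline\Omega$ and $Z\in\mathbb T$,
$$
|Dw(x,0,Z)-(A,S)(x,\lambda Z)|\le\epsilon,\qquad
\big|\langle\psi(x,\lambda Z)\rangle_Z-\langle\psi(x,\theta)\rangle_\theta\big|\le\epsilon .
$$

The zero map, with $j=0$, is attainable. The next lemma allows the normal derivative to move freely and the tangential derivative to move by increments of mean zero.

**Lemma 3.3.** *Let $(A,S)$ be attainable and let $d\in C(\overline\Omega\times\mathbb T^j)$.*

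(i) *If $|h(x,A+td,S)|\le4\eta$ everywhere for all $t\in[0,1]$, then $(A+d,S)$ is attainable.*

(ii) *If $|h(x,A,S+td)|\le4\eta$ everywhere for all $t\in[-1,1]$, then the map $(A,S+d\cos\theta_{j+1})$ on $\overline\Omega\times\mathbb T^{j+1}$ is attainable.*

*Proof.* The proof is given in Appendix A. ∎

### 3.2. A one-way wall

**Proposition 3.4.** *There is an admissible $w$ such that*
$$
\big\langle v(x,Dw(x,0,Z))\big\rangle_Z>0\qquad\text{for every }x\in\overline\Omega .
$$

*Proof.* **Step 1: the level sets.** Assumption 3.1(i) and compactness give $h\ge c_0|a|-K|s|-C$ for some $c_0>0$. Hence
$$
\underline h(x,s)=\min_a h(x,a,s)
$$
is continuous. It is convex and $K$-Lipschitz in $s$, and $\underline h(x,0)\le0$.

Inserting the control from Assumption 3.1(ii) into (3.1) shows that, for each $x$, $\underline h(x,s)>0$ for some $s$. By compactness we can take $|s|\le R$, with $R$ independent of $x$. Convexity then gives
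$$
\{s:\underline h(x,s)\le0\}\ \text{ is contained in }(-\infty,R]\text{ or in }[-R,\infty). \tag{3.3}
$$

On the closed set $\{\underline h\le0\}$, write $\{a:h(x,a,s)\le\eta\}=[a_-,a_+]$. The convex function $h(x,\cdot,s)$ crosses the level $\eta$ strictly at both endpoints, so $a_\pm$ are continuous in $(x,s)$. Its minimizers lie in $[a_-+r,a_+]$, because it must drop by at least $\eta=Kr$. By convexity,
$$
v(x,a_-,s)\ge\frac{\eta}{a_+-a_-}>0. \tag{3.4}
$$

Let
$$
E=\{x\in\overline\Omega:\ h(x,a,0)<0\text{ for some }a<0\}.
$$
This set and its counterpart with $a>0$ are relatively open. They are disjoint by convexity, and their union is $\{\underline h(\cdot,0)<0\}$. Hence $\underline h(x,0)=0$ on the relative boundary of $E$.

**Step 2: a martingale.** Put
$$
\omega(x,s)=\min\{1,(-\underline h(x,s)-\eta)^+\}.
$$
Choose a continuous $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-3\eta]$ and to $0$ on $[-2\eta,\infty)$. Define functions of $(x,\theta_1,\dots,\theta_j)$ by $S_0=0$ and
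$$
\begin{aligned}
S_{j+1}&=S_j+r\,\mathbf 1_E(x)\,\omega(x,S_j)\cos\theta_{j+1},\\
A_j&=a_-(x,S_j)+\mathbf 1_E(x)\,\vartheta(\underline h(x,S_j))\,(a_+-a_-)(x,S_j).
\end{aligned}
$$
One step changes $\underline h(x,S_j)$ by at most $\eta\,\omega\le\omega$. The condition $\underline h(x,S_j)\le-\eta$ is therefore preserved. If it fails at $j=0$, then $S_j=0$ for all $j$. In both cases $\underline h(x,S_j)\le0$, so $A_j$ is well defined.

Near the relative boundary of $E$ we have $S_j=0$, and the factors multiplying $\mathbf 1_E$ vanish. Thus $A_j$ and $S_j$ are continuous. Moreover,
$$
-3\eta\le h(x,A_j,S_j)\le\eta, \tag{3.5}
$$
because $A_j\in[a_-,a_+]$, and $A_j$ is an endpoint whenever $\underline h(x,S_j)<-3\eta$.

**Step 3: each $(A_j,S_j)$ is attainable.** First move from $(0,0)$ to $(A_0,0)$. On this segment $h\le\eta$ by convexity. If $\underline h(x,0)\ge-3\eta$, the lower bound is immediate. Otherwise $A_0=a_+>0$ for $x\in E$ and $A_0=a_-<0$ for $x\notin E$, and in both cases $h\ge0$ on the segment. Lemma 3.3(i) applies.

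Now suppose that $(A_j,S_j)$ is attainable. The increment of $S_j$ has amplitude at most $r$. By (3.5) and Lemma 3.3(ii), $(A_j,S_{j+1})$ is attainable.

It remains to move $a$ from $A_j$ to $A_{j+1}$ at $s=S_{j+1}$. Along this segment $h\le2\eta$ by convexity. The bound $h\ge-4\eta$ is clear if $\underline h(x,S_{j+1})\ge-4\eta$. It is also clear if $x\notin E$, since then nothing moves.

In the remaining case, $\underline h(x,S_j)$ and $\underline h(x,S_{j+1})$ are both below $-3\eta$. Hence $A_j=a_+(x,S_j)$ and $A_{j+1}=a_+(x,S_{j+1})$. Every $a$ on the segment is at least as large as one of these, so $h(x,a,S_j)\ge\eta$ or $h(x,a,S_{j+1})\ge\eta$. Either way $h(x,a,S_{j+1})\ge0$. Lemma 3.3(i) completes the induction.

**Step 4: the mean velocity.** Regard the $\theta_j$ as independent and uniform on $\mathbb T$. For fixed $x$, $(S_j)$ is a martingale of mean zero, bounded on one side by (3.3). Thus $\mathbb E|S_j|\le2R$, and $S_j$ converges almost surely. Its increments tend to zero while $\cos\theta_j$ almost surely does not. The convergent sequence $\mathbf 1_E(x)\,\omega(x,S_j)$ must therefore tend to zero, and
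$$
u_j(x):=\mathbf 1_E(x)\,\mathbb E\,\omega(x,S_j)\to0 .
$$
The functions $u_j$ are continuous. They are nonincreasing in $j$ by Jensen's inequality, because $\omega(x,\cdot)$ is concave on the invariant interval $\{\underline h(x,\cdot)\le-\eta\}$. By Dini's theorem, $u_j\to0$ uniformly on $\overline\Omega$.

The event $A_j\ne a_-(x,S_j)$ forces $x\in E$ and $\omega(x,S_j)\ge\eta$, so its probability is at most $u_j/\eta$. Let $\kappa_0>0$ be the minimum of $\eta/(a_+-a_-)$ on the compact set $\{\underline h\le0,\ |s|\le4R\}$. Since $\mathbb P(|S_j|\le4R)\ge1/2$, (3.4) yields
$$
\mathbb E\,v(x,A_j,S_j)\ge\frac{\kappa_0}2-\frac{2K}{\eta}\,u_j(x).
$$
Fix $j$ so large that this exceeds $\kappa_0/4$ for every $x$. Definition 3.2, with $\psi=v(x,A_j,S_j)$ and small $\epsilon$, provides $w$. ∎

### 3.3. Freezing a coordinate, and the exact criterion

Alternating walls of opposite orientation confine the noisy process to a thin slab.

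**Theorem 3.5.** *Under Assumptions 2.1 and 3.1 there is a consistent sequence $(V_k,\pi_k)$ with the following property. For every $T>0$ and every $\Sigma$ with $\Sigma^\top\nu=0$ and $\Sigma^\top\mu\ne0$, the solutions $X^k$ of (2.2) with feedback $\pi_k$ satisfy*
$$
\sup_{x\in\Omega}\ \mathbb E\sup_{t\le T\wedge\tau}\big|\nu\cdot(X^k_t-x)\big|\longrightarrow0 .
$$
*If $L$ is strongly convex, $\pi_k$ can be taken exactly greedy for $V_k$.*

*Proof.* The proof is given in Appendix B. ∎

One sequence serves for all these noise matrices, however small. Without noise, the same feedbacks are asymptotically optimal from every initial state, by Proposition 2.3.

**Corollary 3.6.** *In Theorem 3.5, let $L$ be strongly convex. At every $x\in\Omega$ with $\nu\cdot b^*(x)\ne0$,*
$$
\liminf_{\sigma\downarrow0}\ \liminf_{k\to\infty}J_{\sigma\Sigma}(x;\pi_k)>V^*(x).
$$
*If such a point exists, the sequence is not robust along $\Sigma$.*

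*Proof.* Choose a ball in $\Omega$ centered at $x$ on which $|\nu\cdot b^*|\ge b_0>0$, and take $t_0$ from the confinement property. Fix a small $\sigma$. For large $k$, with probability at least $1/4$, the process stays in the ball up to $t_0$ and $|\nu\cdot(X^k_{t_0}-x)|\le b_0t_0/2$. On that event,
$$
\Big|\int_0^{t_0}\nu\cdot B(\pi_k-\pi^*)(X^k_t)\,dt\Big|
=\Big|\nu\cdot(X^k_{t_0}-x)-\int_0^{t_0}\nu\cdot b^*(X_t^k)\,dt\Big|\ge\frac{b_0t_0}2 .
$$
The Cauchy–Schwarz inequality, (2.4) and (2.5) give
$$
J_{\sigma\Sigma}(x;\pi_k)-V^*(x)\ge\frac{\alpha\,b_0^2\,t_0\,e^{-\beta t_0}}{32\,|B^\top\nu|^2}-O(\sigma^2).
$$
The points with $\nu\cdot b^*\ne0$ form an open set, so Fatou's lemma proves the last assertion. ∎

**Theorem 3.7.** *Fix $B\in\mathbb R^{n\times m}$ and a nonzero $\Sigma\in\mathbb R^{n\times n}$. The following are equivalent.*

(i) $\operatorname{ran}B\subset\operatorname{ran}\Sigma$.

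(ii) *For every problem (2.1) that has input matrix $B$, has strongly convex $L$, and satisfies Assumption 2.1, every consistent sequence is robust along $\Sigma$.*

*Proof.* Proposition 2.7 shows that (i) implies (ii). If (i) fails, choose $\nu\in\ker\Sigma^\top$ with $B^\top\nu\ne0$, and a nonzero $\mu\in\operatorname{ran}\Sigma$. Then $\nu\cdot\mu=0$ and $\Sigma^\top\mu\ne0$. On the unit ball $\Omega$, take
$$
f_0\equiv\mu,\quad U=\{|c|\le|B^\top\nu|\},\quad L(c)=\tfrac12|c|^2,\quad q(x)=\beta\,\nu\cdot x+\tfrac12|B^\top\nu|^2,\quad g(x)=\nu\cdot x .
$$
Then $V^*(x)=\nu\cdot x$ and $\nu\cdot b^*=-|B^\top\nu|^2\ne0$. Assumption 3.1 holds, with $c=0$ in its second part. By Corollary 3.6, statement (ii) fails. ∎

### 3.4. Running costs that do not depend on the control

Strong convexity cannot simply be dropped from Proposition 2.7, even for isotropic noise.

**Theorem 3.8.** *Let Assumption 2.1 hold, let $L=0$, and suppose that $f_0(x)\notin\operatorname{ran}B$ for all $x\in\overline\Omega$. For every feedback $\hat\pi$ there is a consistent sequence with $|\{\pi_k\ne\hat\pi\}|\to0$. Consequently, for every invertible $\Sigma$ and every $x\in\Omega$,*
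$$
J_0(x;\pi_k)\to V^*(x),\qquad J_\Sigma(x;\pi_k)\to J_\Sigma(x;\hat\pi).
$$
*Unless $\operatorname{gap}(\cdot,\nabla V^*;\hat\pi)\equiv0$, this sequence is robust along no invertible $\Sigma$.*

*Proof.* Let $e(x)\ne0$ be the orthogonal projection of $f_0(x)$ onto $\ker B^\top$. Set
$$
p^0=(\beta V^*-q)\,\frac{e}{|e|^2},\qquad \xi=p^0-\nabla V^* .
$$
Then $H(x,p^0;c)=\beta V^*(x)$ for every $c$. Since $H$ is affine in $p$, for all $t\le1$ we have
$$
F(x,V^*,\nabla V^*+t\xi)=0,\qquad
\operatorname{gap}(x,\nabla V^*+t\xi;c)=(1-t)\operatorname{gap}(x,\nabla V^*;c). \tag{3.6}
$$

Fix $\eta\in(0,1)$. Choose a smooth $1$-periodic $\psi$ with $\psi'\le1$, such that $\psi'=1$ on an interval of length $1-\eta$. Put $\Lambda=\max|\psi'|$. Choose finitely many disjoint open cubes $Q_i\subset\Omega$, nonzero vectors $\xi_i$, and cutoffs $\chi_i\in C_c^\infty(Q_i;[0,1])$ such that
$$
|\xi-\xi_i|\le\eta/\Lambda\ \text{ on }Q_i,\qquad \Big|\Omega\setminus\bigcup_i\{\chi_i=1\}\Big|\le\eta .
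$$
Define
$$
V=V^*+\delta\sum_i\chi_i\,\psi(\xi_i\cdot x/\delta),\qquad
t(x)=\sum_i\chi_i\,\psi'(\xi_i\cdot x/\delta)\in[-\Lambda,1].
$$
For small $\delta$ we have $|V-V^*|\le\eta$ and $|\nabla V-\nabla V^*-t\xi|\le2\eta$. By periodic averaging, also $|\{t\ne1\}|\le(2+|\Omega|)\eta$.

Let $\pi'$ be a feedback with $\operatorname{gap}(\cdot,\nabla V^*;\pi')\le\eta/(1+\Lambda)$. Set
$$
\gamma=\big(1-(1-t)/\eta\big)^+,\qquad \pi=\gamma\hat\pi+(1-\gamma)\pi' .
$$
This is a feedback. It equals $\hat\pi$ where $t=1$, and it equals $\pi'$ where $t\le1-\eta$. Hence $(1-t)\operatorname{gap}(\cdot,\nabla V^*;\pi)\le C\eta$ everywhere. By (3.6), $(V,\pi)$ is $C'\eta$-certified, with $C'$ independent of $\eta$. Letting $\eta\to0$ gives the sequence.

The two limits follow from Proposition 2.3 and Lemma 2.6. If the gap of $\hat\pi$ is not identically zero, it is bounded below by a positive constant on some ball. Then (2.4), the confinement property and Fatou's lemma show that robustness fails. ∎

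## 4. Examples

We apply the results to three standard systems.

### 4.1. Linear-quadratic regulator

Let $n\ge2$, let $\Omega$ be the unit ball, and take
$$
f(x,c)=c,\quad U=\{|c|\le2\},\quad \ell(x,c)=\tfrac{1+\beta}2|x|^2+\tfrac12|c|^2,\quad g=\tfrac12 .
$$
Then $V^*(x)=|x|^2/2$ and $\pi^*(x)=-x$. Any two linearly independent vectors satisfy Assumption 3.1. For a nonzero singular $\Sigma$, take nonzero $\nu\in\ker\Sigma^\top$ and $\mu\in\operatorname{ran}\Sigma$. Proposition 2.7 and Corollary 3.6 then give a criterion for this single problem.

**Corollary 4.1.** *For the regulator and $\Sigma\ne0$, all consistent sequences are robust along $\Sigma$ if and only if $\Sigma$ is invertible.*

In the plane, for instance, noise in $x_2$ alone can stop the regulation of $x_1$. The critics involved have uniformly bounded gradients, since $F$ is coercive. Their actors are exactly greedy and converge in $L^2$ to $-x$.

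The many scales in the construction cannot be avoided.

**Proposition 4.2.** *Let $(V,\pi)$ be $\eta$-certified for the regulator, and let $\pi$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. For $|x|<1-2\sqrt\eta$,*
$$
|\pi(x)-\pi^*(x)|\le C\big(\eta^{1/4}+\sqrt\eta\,\log\Lambda\big),
$$
*where $C$ depends only on $\beta$.*

*Proof.* The proof is given in Appendix C. ∎

The proof of Corollary 3.6 shows that no subsequence of freezing feedbacks converges locally uniformly to $\pi^*$. Their Lipschitz constants must therefore exceed $\exp(c\,\eta_k^{-1/2})$ for some $c>0$ and all large $k$. We have not determined the optimal exponent.

### 4.2. Double integrator

Let $\dot x_1=x_2$ and $\dot x_2=c\in[-1,1]$, on a domain whose closure avoids $\{x_2=0\}$. Take any data satisfying Assumption 2.1 with $L$ strongly convex. If the noise acts on the velocity alone, every consistent sequence is robust. If it acts on the position alone, Theorem 3.5 applies with $\nu=(0,1)$ and $\mu=(1,0)$. In the limit the mass then coasts at its initial velocity until it exits, however hard the optimal feedback would brake.

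### 4.3. Minimum-time Van der Pol oscillator

The transformed minimum-time problem in [6] has
$$
f_0(x)=\big(x_2,\,-x_1+x_2(1-x_1^2)\big),\qquad B=(0,1)^\top,\qquad \ell\equiv\beta .
$$
Thus $L=0$, and $f_0(x)\notin\operatorname{ran}B$ whenever $x_2\ne0$. Theorem 3.8 applies on any subdomain whose closure avoids $\{x_2=0\}$ and lies in a region where the value function is $C^2$, with that function as exit cost. There, a consistent sequence can behave under isotropic noise like any prescribed feedback.

## 5. Concluding Remarks

For the deterministic problems considered here, no enlargement of the nominal viscosity test family can turn consistency into a general robustness guarantee. Our counterexamples already pass every such test with uniformly vanishing error. With strongly convex control costs, the additional requirement is exactly that the noise cover the actuated directions. Isotropic noise, as used in the experiments of [6], meets this requirement, so in the limit of Definition 2.5 it cannot reveal the failure in Theorem 3.5. For running costs that do not depend on the control, isotropic noise can itself destroy optimality.

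These results describe what vanishing losses imply. We do not claim that gradient training produces our pairs, and nothing here contradicts the experiments of [6]. The positive result assumes a $C^2$ value function and sends the approximation error to zero first. It gives no bound that is uniform in the relative size of that error and the noise.

## Appendix overview

Appendix A proves the two operations on attainable maps. Appendix B assembles the walls and estimates the probability of crossing one. Appendix C proves the estimate for the regulator.

## Appendix A. Proof of Lemma 3.3

Let $\epsilon$ and $\psi$ be given, and let $\epsilon'\in(0,1)$ be small. Apply the attainability of $(A,S)$ with tolerance $\epsilon'$. In case (i) use the function $\psi$, and in case (ii) use its average $\bar\psi$ over $\theta_{j+1}$. This gives $w$ and $\lambda$. Choose a smooth $\tilde d(x,Z)$ within $\epsilon'$ of $d(x,\lambda Z)$ on $\overline\Omega\times\mathbb T$. The integer $N$ below is chosen last.

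*Case (i).* Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=0$, $\chi'(0)=1$ and $-\epsilon'\le\chi'\le1$. An odd function that rises near the origin and returns to zero slowly will do. Put
$$
\tilde w=w+N^{-1}\tilde d(x,Z)\,\chi(NY).
$$
Outside a layer $|Y|=O(1/N)$ we have $\tilde w=w$. Inside it,
$$
D\tilde w=Dw(x,0,Z)+\big(\tilde d\,\chi'(NY),\,0\big)+O(1/N).
$$

*Case (ii).* Take $\chi\in C_c^\infty(\mathbb R;[0,1])$ with $\chi(0)=1$ and $|\chi'|\le\epsilon'$. Put
$$
\tilde w=w+N^{-1}\tilde d(x,Z)\,\chi(NY)\sin NZ .
$$
Again $\tilde w=w$ outside a layer of width $O(1/N)$. Inside it,
$$
D\tilde w=Dw(x,0,Z)+\tilde d\,\big(\chi'(NY)\sin NZ,\ \chi(NY)\cos NZ\big)+O(1/N).
$$

In both cases, inside the layer, $D\tilde w$ is within $C\epsilon'+O(1/N)$ of a segment on which $|h|\le4\eta$ by hypothesis. Here $C$ depends only on $\max|d|$. Since $h$ is Lipschitz in $(a,s)$, $\tilde w$ is admissible for small $\epsilon'$ and large $N$. At $Y=0$, $D\tilde w$ is within the same distance of the required map, with frequency vector $\lambda$ in case (i) and $(\lambda,N)$ in case (ii).

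The averaging condition is inherited directly in case (i). In case (ii) it follows from
$$
\langle\psi(x,\lambda Z,NZ)\rangle_Z\to\langle\bar\psi(x,\lambda Z)\rangle_Z\qquad(N\to\infty).
$$
This limit is uniform in $x$, as one sees by splitting $\mathbb T$ into $N$ equal arcs and using the uniform continuity of $\psi$. ∎

## Appendix B. Proof of Theorem 3.5

**The pair.** Fix $\eta\in(0,1]$. Assumption 3.1 also holds for $(-\nu,\mu)$. Let $w^+$ and $w^-$ be given by Proposition 3.4 for $(\nu,\mu)$ and $(-\nu,\mu)$, respectively. Set
$$
w(x,Y,Z)=\sum_{i\in\mathbb Z}\big[w^+(x,Y-4i,Z)+w^-(x,4i+2-Y,Z)\big].
$$
The summands are supported in $Y$-intervals with disjoint interiors, so $|h(x,Dw)|<5\eta$ everywhere. For $\delta>0$ let
$$
V^\delta(x)=V^*(x)+\delta\,w\big(x,\nu\cdot x/\delta,\mu\cdot x/\delta\big).
$$
Then $V^\delta=V^*+O(\delta)$ and $\nabla V^\delta=\nabla V^*+w_Y\nu+w_Z\mu+O(\delta)$. Choose a feedback $\pi^\delta$ whose gap for $V^\delta$ is at most $\delta$, and take it exactly greedy if $L$ is strongly convex. For small $\delta$, the pair is $6\eta$-certified.

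**The drift inside a wall.** Choose $\kappa>0$ such that the mean in Proposition 3.4 for $w^+$ is at least $5\kappa$ on $\overline\Omega$. Approximate $v(x,Dw^+(x,0,Z))$ within $\kappa$ by a smooth function, and subtract its $Z$-average. This gives a smooth $\varphi(x,Z)$ with $\langle\varphi\rangle_Z=0$. By continuity there is $\rho\in(0,1)$ such that
$$
v(x,Dw^+(x,Y,Z))\ge2\kappa+\varphi(x,Z)\qquad\text{for }|Y|\le\rho .
$$
The gap of $\pi^\delta$ at $\nabla V^*+w_Y\nu+w_Z\mu$ is $O(\delta)$. By (3.2), for small $\delta$ and every $i\in\mathbb Z$,
$$
\nu\cdot f(x,\pi^\delta(x))\ge\kappa+\varphi(x,\mu\cdot x/\delta)
\quad\text{on the slab }|\nu\cdot x-4i\delta|\le\rho\delta . \tag{B.1}
$$

**Averaging by the noise.** Let $\Sigma^\top\nu=0$ and $\varsigma=|\Sigma^\top\mu|>0$. From now on, constants and smallness thresholds may depend on $\eta$, on $T$, and on upper bounds for $|\Sigma|$ and $1/\varsigma$. They do not depend on $\delta$ or on the initial state.

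Since $\varphi$ has mean zero, there is a smooth $\Phi(x,Z)$, periodic in $Z$, with $\frac12\varsigma^2\Phi_{ZZ}=\varphi$. On $\overline\Omega$, the function $\Psi(x)=\delta^2\Phi(x,\mu\cdot x/\delta)$ satisfies
$$
\Psi=O(\delta^2),\qquad \nabla\Psi=O(\delta),\qquad
\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2\Psi)=\varphi(x,\mu\cdot x/\delta)+O(\delta).
$$
Let $X$ solve (2.2) with feedback $\pi^\delta$. For $t_1<t_2\le T\wedge\tau$, Itô's formula gives
$$
\int_{t_1}^{t_2}\varphi(X_t,\mu\cdot X_t/\delta)\,dt
=O(\delta^2)+O(\delta)(t_2-t_1)-\delta\,(M_{t_2}-M_{t_1}), \tag{B.2}
$$
where
$$
M_t=\delta^{-1}\int_0^{t\wedge\tau}\nabla\Psi(X)\cdot\Sigma\,dW .
$$
The integrand of $M$ is bounded uniformly in $\delta$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|M_{t_2}-M_{t_1}|^8\le C|t_2-t_1|^4$ for deterministic times. By Kolmogorov's criterion [15, Thm. I.2.1], the $\frac13$-Hölder seminorm $[M]_{1/3}$ on $[0,T]$ therefore satisfies $\mathbb E[M]_{1/3}\le C$.

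**Crossings.** The coordinate $y_t=\nu\cdot X_t$ has no martingale part. Suppose it crosses one of the slabs in (B.1) downward before $T\wedge\tau$. Then it stays in that slab during some interval $[t_1,t_2]$ with $y_{t_2}-y_{t_1}=-2\rho\delta$. For small $\delta$, (B.1) and (B.2) imply
$$
M_{t_2}-M_{t_1}\ge\rho+\frac{\kappa(t_2-t_1)}{2\delta}
\ge\rho^{2/3}\Big(\frac{\kappa}{2\delta}\Big)^{1/3}(t_2-t_1)^{1/3}.
$$
Thus $[M]_{1/3}\ge c\,\delta^{-1/3}$. By Markov's inequality, the probability that any of these slabs is crossed downward is at most $C\delta^{1/3}$.

The same argument with $w^-$ bounds the probability of an upward crossing of any of the corresponding slabs centered at $(4i+2)\delta$. Every interval of length $6\delta$ contains a full slab of each kind. If neither type of crossing occurs, then $|y_t-y_0|\le6\delta$ up to $T\wedge\tau$. Since $\Omega$ is bounded,
$$
\sup_{x\in\Omega}\ \mathbb E\sup_{t\le T\wedge\tau}|y_t-y_0|\le C\delta^{1/3}. \tag{B.3}
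$$

Finally take $\eta=1/k$ and $T=k$. Choose $\delta_k$ so small that the pair is $6/k$-certified and that the left side of (B.3) is at most $1/k$ whenever $\Sigma^\top\nu=0$, $|\Sigma|\le k$ and $\varsigma\ge1/k$. The sequence $(V^{\delta_k},\pi^{\delta_k})$ has the required properties. ∎

## Appendix C. Proof of Proposition 4.2

Let $X$ be the nominal closed-loop trajectory from $x$. Its speed is at most $2$, so it remains in $\Omega$ up to time $t_0=\sqrt\eta$. For $0<t\le t_0$ put $\bar v_t=(X_t-x)/t\in U$.

For any path $\gamma$ in $\Omega$ that starts at $x$ and has velocity in $U$,
$$
\int_0^te^{-\beta s}\ell(\gamma,\dot\gamma)\,ds+e^{-\beta t}V(\gamma_t)-V(x)
=\int_0^te^{-\beta s}\big(\operatorname{gap}(\gamma,\nabla V(\gamma);\dot\gamma)-F[V](\gamma)\big)\,ds .
$$
The right side is at most $2\eta t$ for $\gamma=X$. It is at least $-\eta t$ for the segment $\gamma_s=x+s\bar v_t$, which has the same endpoint. Subtract the two identities. The state costs along the two paths differ by $O(t)$, and $e^{-\beta s}=1+O(t)$. Therefore
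$$
\frac1t\int_0^t|\dot X-\bar v_t|^2ds=\frac1t\int_0^t\big(|\dot X|^2-|\bar v_t|^2\big)\,ds\le6\eta+Ct .
$$
By the Cauchy–Schwarz inequality,
$$
|\bar v_{t/2}-\bar v_t|\le C\big(\sqrt\eta+\sqrt t\big). \tag{C.1}
$$

For the regulator, $\operatorname{gap}(x,\nabla V^*;c)=\frac12|c+x|^2$. Proposition 2.3 and (2.4) give $\int_0^{t_0}|\dot X+X|^2ds\le C\eta$, and hence
$$
|\bar v_{t_0}+x|\le C\eta^{1/4}.
$$

Now halve $t_0$ a total of $j=\lceil\log_2\Lambda\rceil$ times. Summing (C.1) over these scales gives at most $C(j\sqrt\eta+\eta^{1/4})$. At the last scale $t_j=2^{-j}t_0$, the Lipschitz bound yields $|\bar v_{t_j}-\pi(x)|\le2\Lambda t_j\le2\sqrt\eta$. Adding the three estimates proves the proposition. ∎
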